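\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Cube-Root Backlog: The Minimax Price of Hard Capacity in\\
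High-Dimensional Delayed Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a one-point learner pay for following only $C$ pending rounds?
The guarantees of Xiang, Yang, and Shen charge a factor $(1+\smax/C)^{1/4}$
for convex losses and $(1+\smax/C)^{1/3}$ under strong convexity, where
$\smax$ is the peak backlog.  Their lower bound matches neither.

We determine how far these guarantees can be improved in high dimension.  Let
$\sigma_t$ be the backlog at round $t$, $k$ the dimension, $\nu$ the loss
range, and $A_t=(\nu k)^2(1+\sigma_t/C)$.  Suppose $C\ge\ln T+1$ and at most
$\nu^2k^3$ values can be delivered, as happens whenever $T\le\nu^2k^3$.  For
\emph{every} delay vector that returns feedback in order, the minimax regret
on the ball is, up to universal constants,
\[
 \begin{aligned}
 &\sqrt{\dtot}+\min_{X\subseteq[T]}\Big\{|X|+
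   \Big(\sum_{t\notin X}A_t^{1/3}\Big)^{3/4}\Big\}&&\text{(convex)},\\
 &\sum_t\frac{\sigma_t}{t}+\min_{X\subseteq[T]}\Big\{\sum_{t\in X}
   \frac{|X\cap[t]|}{t}+\sum_{t\notin X}\Big(\frac{A_t}{t}\Big)^{1/3}\Big\}
   &&\text{(strongly convex)}.
 \end{aligned}
\]
A learner with no prior delay information attains these bounds on all delay
vectors, so they are the best guarantees expressible through the backlog.
Both capacity exponents are therefore optimal, while the peak can be replaced
by a sum of cube roots.  The proof rests on a quartic information budget that
holds for arbitrary delays.  We also obtain a polynomial timing separation
caused by capacity alone, and a stronger convex lower bound at longer
horizons, where we do not claim a match.
\end{abstract}

\section{Introduction}

In the hard-capacity model of \citet{rar-capacity}, a loss value reaches the
learner only if its round has held one of $C$ tracking slots throughout its
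delay.  Put $A=(\nu k)^2(1+\smax/C)$.  For one-point bandit convex
optimization (BCO) in this model, \citet{xys} prove regret bounds of order
\begin{equation}\label{eq:source}
 \sqrt{E_C\dtot}+A^{1/4}T^{3/4}
 \qquad\text{and}\qquad
 \sum_t\frac{\sigma_t}{A+t}+A^{1/3}T^{2/3}
\end{equation}
for convex and strongly convex losses, where $E_C$ is a logarithmic restart
factor.  Their capacity lower bound has order $\min\{T,\sqrt{AT}\}$, for an
essentially constant delay and $\nu=\Theta(1)$.  This leaves two questions
about the one-point terms.  Are the exponents necessary?  And which function
of the backlog should stand in place of its peak?

The first question can be approached by counting.  Capacity limits the number
of observations, and \citet{rh} recently showed that one-point smoothing is
query-optimal in high dimension.  Counting does not settle the second.  When
the backlog varies, some observations are much cheaper to obtain than others,
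and the learner chooses among them adaptively.  Curvature adds a further
difficulty: early and late congestion have different costs, yet one
comparator must profit from all of them.

We give each round its own signal amplitude $a_t$ and show that observing
round $t$ spends $a_t^4$ of a common information budget.  The adversary may
thus maximize $\sum_ta_t$ subject to a quartic constraint on every set of
rounds that fits in the buffer.  For in-order feedback, amplitudes
proportional to $(1+\sigma_t/C)^{1/3}$, clipped at one, are optimal up to
constants.  The matching learner uses smoothing radii of the same form.

\paragraph{Contributions.}
\begin{enumerate}
 \item \emph{A quartic converse.}  For an arbitrary delay vector, a quartic
 program lower-bounds the convex minimax regret in high dimension.  It is
 tight up to constants and an additive $\sqrt{\dtot}$
 (Theorems~\ref{thm:quartic} and~\ref{thm:quartic-tight}).
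 \item \emph{The minimax regret of every backlog profile.}  We prove matching
 bounds for both loss classes, with no logarithmic gap in $T$, $k$, $\nu$,
 $C$, or the backlog (Theorems~\ref{thm:upper} and~\ref{thm:minimax}).  The
 learner needs neither restarts nor a public peak bound.
 \item \emph{Timing caused by capacity.}  Two vectors with the same delay
 multiset have the same minimax order with unlimited tracking, and
 polynomially different orders under a cap (Corollary~\ref{cor:timing}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Result map.  The quantities $\Phi$ and $\Psi$ are defined in
\eqref{eq:Phi}--\eqref{eq:Psi}.  Matches hold in the high-dimensional regime
of Theorem~\ref{thm:minimax}.}
\footnotesize
\begin{tabularx}{\textwidth}{@{}YYYY@{}}
\toprule
Setting & Bound in \cite{xys} & This work & Status\\
\midrule
Convex & $O(\sqrt{E_C\dtot}+A^{1/4}T^{3/4})$ & $\Theta(\sqrt{\dtot}+\Phi)$
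 & Match on every in-order vector\\
\addlinespace
Strongly convex & $O(\sum_t\frac{\sigma_t}{A+t}+A^{1/3}T^{2/3})$
 & $\Theta(\sum_t\frac{\sigma_t}{t}+\Psi)$ & Match on every in-order vector\\
\addlinespace
Early versus late & Lower bound caused by delay & Lower bound caused by capacity
 & Both orders determined\\
\addlinespace
Delay $\bar d$, large $T$, $\nu=1$, $\rho=1+\bar d/C$
 & $\Omega(k\sqrt{T\rho})$
 & $\Omega(k^{5/4}\sqrt{T\rho}+k^{4/3}\rho^{1/6}\sqrt T)$
 & Convex class; lower bound only\\
\bottomrule
\end{tabularx}
\end{table}

\section{Model and notation}

The domain $\cK$ is the Euclidean unit ball of $\R^k$, with $k\ge8$.  For
$\nu\ge1$ and $\lambda\in\{0,1/8\}$, let $\mathfrak F_\lambda$ consist of the
differentiable, $1$-Lipschitz, $\lambda$-strongly convex functions on $\cK$
with $|f|\le\nu$.  In this normalization, $\nu$ is the ratio $M/(Gr)$ of
\cite{xys}.  Losses $f_t\in\mathfrak F_\lambda$ and delays
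$d_t\in\{0,\ldots,T-t\}$ are fixed before play.  Write $e_t=t+d_t$.

We use the semi-clairvoyant protocol of \cite{rar-capacity}.  In round $t$ the
learner plays $x_t$, may irrevocably discard tracked rounds, and may start
tracking $t$ if fewer than $C$ rounds are tracked.  At the end of the round it
learns which indices $s$ have $e_s=t$.  It receives $f_s(x_s)$ for those still
tracked, and their slots are freed.  Define
\[
 R_\lambda^*(d,C)=\inf_{\text{learners}}\
 \sup_{f_{1:T}\in\mathfrak F_\lambda^T}
 \E\Big[\sum_tf_t(x_t)-\min_{u\in\cK}\sum_tf_t(u)\Big].
\]
The infimum is taken for fixed $d$, so our lower bounds also cover learners
that know all delays in advance.

Let $\cB_t=\{s<t:e_s\ge t\}$ and $\sigma_t=|\cB_t|$.  We call $(\sigma_t)_t$
the \emph{backlog profile}.  It satisfies $\sigma_t<t$,
$\sigma_{t+1}\le\sigma_t+1$, and $\sum_t\sigma_t=\sum_td_t=\dtot$.  A vector
is \emph{in order} if $e_1\le\dots\le e_T$.  Constant delays, batches, and
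first-in-first-out queues are examples.  Sorting the expiry times of any
vector gives an in-order vector with the same profile.

A set $O\subseteq[T]$ is \emph{deliverable} if no time lies in more than $C$
of the intervals $[t,e_t]$, $t\in O$.  On every sample path, the observed
rounds form a deliverable set.  Let $\cO$ be the family of these sets and
$m=\max_{O\in\cO}|O|\le T$.  Put
\[
 Z=(\nu k)^2,\qquad\rho_t=1+\frac{\sigma_t}{C},\qquad A_t=Z\rho_t,\qquad
 H=\sum_t\frac{\sigma_t}{t},
\]
\begin{align}
 \Phi&=\min_{X\subseteq[T]}\Big\{|X|+
   \Big(\sum_{t\notin X}A_t^{1/3}\Big)^{3/4}\Big\},\label{eq:Phi}\\
 \Psi&=\min_{X\subseteq[T]}\Big\{\sum_{t\in X}\frac{|X\cap[t]|}{t}
   +\sum_{t\notin X}\Big(\frac{A_t}{t}\Big)^{1/3}\Big\}.\label{eq:Psi}
\end{align}
The set $X$ holds the rounds that are too congested to be worth exploring.
Since $A_t\ge1$, we have $\Phi\ge T^{3/4}$ and $\Psi\ge\sum_t1/t$.  The
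symbols $c,c'$ denote positive universal constants, and
$\lesssim,\gtrsim,\asymp$ hide only such constants.

\section{A quartic information budget}

Let $n=\lfloor k/2\rfloor$ and $\ell=k-n$, and split
$x=(p,q)\in\R^n\times\R^\ell$.  A hard loss is specified by a matrix
$W\in\R^{\ell\times n}$ with $\|W\|_\op\le1/10$, a target $\theta\in\R^n$ with
$\|\theta\|\le1$, an amplitude $a\in[0,1]$, and a center $\mu$ and radius $r$
with $\|\mu\|+r\le1/2$.  With $V=q-Wp$, set
\begin{equation}\label{eq:family}
 \begin{aligned}
 \Gamma(x)&=\sqrt{\|V\|^2+a^2\|p-\mu-r\theta\|^2+a^2r^2(2-\|\theta\|^2)},\\
 F(x)&=\tfrac1{20}\Gamma(x)+\lambda\big(\|V\|^2+\|p-\mu\|^2\big).
 \end{aligned}
\end{equation}
Here $r>0$ if $a>0$.  If $a=0$, we instead put $\Gamma\equiv0$.
Appendix~\ref{app:budget} checks that $F+\xi\in\mathfrak F_\lambda$ for every
constant $|\xi|\le\nu/2$.  As in \cite{rh}, the unknown subspace $\{V=0\}$
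hides the target: away from it, the value barely depends on $\theta$.

\begin{lemma}[Information budget]\label{lem:budget}
For each $\omega\in(0,1]$ there are independent priors on
$\{\|W\|_\op\le\omega/10\}$ and $\{\|\theta\|\le1\}$, and a noise law on
$[-\nu/2,\nu/2]$, with the following property.  Let $T'\le T$ and
$J\subseteq[T']$.  For $t\le T'$, let $f_t=F_t+\xi_t$, where the noises are
independent and every $F_t$ has the form \eqref{eq:family} with the same
random $W$.  Rounds $t\in J$ use the random $\theta$ and deterministic
$a_t>0$, $r$, $\mu$.  On the other rounds, all parameters except $W$ are
deterministic.  Then, for every learner and every estimator $\widehat\theta$
computed from its history through round $T'$,
\[
 \E\|\widehat\theta-\theta\|^2\ge c\,e^{-c'\cI},\qquad
 \cI=\frac{r^2}{\omega^2Z}\max_{O\in\cO}\sum_{t\in O\cap J}a_t^4
 +\frac{\min\{\omega^2m,\ \omega\sum_{t\le T'}\E F_t(x_t)\}}{kZ}.
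\]
\end{lemma}

The first term measures what can be learned about $\theta$ while $W$ stays
hidden.  The second measures what can be learned about $W$.  Uncovering $W$
requires both many observations and much loss, which explains the minimum.

\begin{theorem}[Quartic converse]\label{thm:quartic}
Let $d$ and $C\ge1$ be arbitrary.  If $\omega\in(0,1]$ and $a\in[0,1]^T$
satisfy
\[
 \max_{O\in\cO}\sum_{t\in O}a_t^4\le\omega^2Z,\qquad
 \min\Big\{\omega^2m,\ \omega\sum_ta_t\Big\}\le\nu^2k^3,
\]
then $R_0^*(d,C)\gtrsim\sum_ta_t$.
\end{theorem}

\begin{theorem}[Tightness for arbitrary delays]\label{thm:quartic-tight}
Let
\[
 Q=\max\Big\{\sum_ta_t:\ a\in[0,1]^T,\
 \sum_{t\in O}a_t^4\le Z\ \text{ for all }O\in\cO\Big\}.
\]
If $C\ge\ln T+1$ and $\min\{m,Q\}\le\nu^2k^3$, then
$Q\lesssim R_0^*(d,C)\lesssim Q+\sqrt{\dtot}$.
\end{theorem}

The learner behind this upper bound knows $d$.  It takes its radii from the
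optimal $a$ and its admission probabilities from the Lagrange multipliers.
The next learner sees the delays only as they expire.

\section{Untuned cube-root algorithm}

Algorithm~\ref{alg:main} uses a scale $\tau_t$, a radius
$\delta_t=(A_t/\tau_t)^{1/3}$, and a threshold $\alpha_t\le1$.  Round $t$
joins the unexplored set $X$ exactly when $\delta_t>\alpha_t$.  Writing
$\bar\delta_t=\min\{\delta_t,\alpha_t\}$, we take
\begin{equation}\label{eq:tuning}
 \begin{aligned}
 \lambda=0:&\quad
 \tau_t=\Big(\sum_{s\le t}(1+\sigma_s)\Big)^{1/2}+\sum_{s<t}\bar\delta_s,
 &&\alpha_t=1;\\
 \lambda=\tfrac18:&\quad\tau_t=t,
 &&\alpha_t=\frac{1+|X\cap[t-1]|}{t}.
 \end{aligned}
\end{equation}
All these quantities are functions of $\sigma_1,\ldots,\sigma_t$.  The radius
can rise and fall with the backlog.

\begin{algorithm}[t]
\caption{Cube-root delayed one-point descent}
\label{alg:main}
\begin{algorithmic}[1]
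\State $y_1\gets0$.
\For{$t=1,\ldots,T$}
 \State Compute $\tau_t,\delta_t,\alpha_t$ from \eqref{eq:tuning}; set
        $\eta_t\gets16/\tau_t$.
 \If{$t\notin X$}
  \State Play $x_t=(1-\delta_t)y_t+\delta_tU_t$, with $U_t$ uniform on the
         sphere; define $g_t=\frac{k}{\delta_t}f_t(x_t)U_t$.
 \Else
  \State Play $x_t=\bar y_t=\frac1t\sum_{s\le t}y_s$; define
         $g_t=\lambda(y_t-\bar y_t)$.
 \EndIf
 \State Draw an integer lifetime $\tilde d_t\ge-1$ with
        $\Pr(\tilde d_t\ge i)=1/[8(\rho_t+i/C)]$ for $i\ge0$.
 \State Discard tracked $s$ with $s+\tilde d_s<t$; track $t$ if
        $\tilde d_t\ge0$ and a slot is free.
 \State For each $s$ with $e_s=t$, set $w_s\gets1/\Pr(\tilde d_s\ge d_s)$ if
        $s$ is delivered, else $w_s\gets0$.
 \State $y_{t+1}\gets\Pi_\cK\big(y_t-\eta_t\sum_{s:e_s=t}w_sg_s\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cube-root upper bound]\label{thm:upper}
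Let $C\ge\ln T+1$.  For every horizon and delay vector, the expected regret of
Algorithm~\ref{alg:main} is $O(\sqrt{\dtot}+\Phi)$ on $\mathfrak F_0$ and
$O(H+\Psi)$ on $\mathfrak F_{1/8}$.
\end{theorem}

Taking $X=\emptyset$ and $A_t\le A$ recovers \eqref{eq:source} without $E_C$.
The shift in the harmonic sum is harmless, because
$H-\sum_t\sigma_t/(A+t)\le\sum_tA/(A+t)\le\sum_t(A/t)^{1/3}$.

\section{Cube-root backlog is minimax}

With in-order feedback, a learner can observe about a $1/\rho_t$ fraction of
the rounds near $t$.  The next lemma gives a pathwise form of this statement.

\begin{lemma}[Weighted throughput]\label{lem:throughput}
Let $d$ be in order, $\gamma>0$, and $a_t=\min\{1,\gamma\rho_t^{1/3}\}$.  For
every $O\in\cO$ and $1\le t_1\le t_2\le T$,
\[
 \sum_{t\in O\cap[t_1,t_2]}\rho_ta_t\le10\sum_{t_1/2\le s\le t_2}a_s.
\]
\end{lemma}

\begin{theorem}[Minimax regret of a backlog profile]\label{thm:minimax}
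Let $d$ be in order and $C\ge\ln T+1$.  Then
\begin{align*}
 R_0^*(d,C)&\asymp\sqrt{\dtot}+\Phi&&\text{if }\min\{m,\Phi\}\le\nu^2k^3,\\
 R_{1/8}^*(d,C)&\asymp H+\Psi&&\text{if }\min\{m,\Psi\}\le\nu^2k^3.
\end{align*}
The lower bounds hold for every $C\ge1$.
\end{theorem}

Both conditions hold when $T\le\nu^2k^3$.  Every profile has an in-order
realization.  In that range, therefore, no guarantee stated through the
backlog can improve on Theorem~\ref{thm:upper} by more than a constant factor
at any profile.

\paragraph{Lower-bound idea.}
For convex losses, take $a_t\asymp\min\{1,(A_t/\Phi)^{1/3}\}$.  Then
$a_t^4\lesssim Z\rho_ta_t/\Phi$, and Lemma~\ref{lem:throughput} verifies the
quartic constraint.  Under curvature, moving the comparator a distance $r$ at
time $t$ costs the adversary about $tr^2$.  We place fresh targets in selected
dyadic time blocks, at geometrically shrinking radii.  All blocks share one
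matrix $W$.  The sum of the targets then gives a comparator in the hidden
subspace that collects the gain of every selected block.

\begin{corollary}[Both capacity exponents are optimal]\label{cor:fixed}
Let $d_t=\min\{\bar d,T-t\}$ with $1\le\bar d\le T/2$, so that
$A=(\nu k)^2(1+\bar d/C)$.  If $C\ge\ln T+1$ and $T\le kA/3$, then
\[
 R_0^*\asymp\sqrt{T\bar d}+\min\{T,A^{1/4}T^{3/4}\},\qquad
 R_{1/8}^*\asymp\bar d\ln(T/\bar d)+\min\{T,A^{1/3}T^{2/3}\}.
\]
\end{corollary}

\subsection{A timing separation caused by capacity}

The early lower bound in the separation of \cite{xys} persists with unlimited
tracking.  In the following pair, removing the cap removes the separation.

For even $N\ge2$, take $\nu=1$, $k=C=N^6$, and $T=N^{18}$.  A \emph{batch} is
an interval of rounds that all expire at its last round.  Let
$d^{\rm early}$ begin with $N^5$ batches of length $N^{12}$, and let
$d^{\rm late}$ end with them.  All other delays are zero.  The two vectors
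have the same multiset of delays and the same multiset of backlogs.

\begin{corollary}[Capacity-induced separation]\label{cor:timing}
With unlimited tracking,
$R_{1/8}^*(d^{\rm early},T)\asymp R_{1/8}^*(d^{\rm late},T)\asymp N^{16}$.
With capacity $C$,
\[
 R_{1/8}^*(d^{\rm early},C)\asymp N^{17},\qquad
 R_{1/8}^*(d^{\rm late},C)\asymp N^{16}.
\]
\end{corollary}

On this pair, both bounds in \eqref{eq:source} are linear in $T$.  No such
separation occurs for convex losses within Theorem~\ref{thm:minimax}, since
$\dtot$ and $\Phi$ depend only on the multiset of backlogs.

\section{Complementary long-horizon endpoint}

Choosing $\omega<1$ in Theorem~\ref{thm:quartic} extends the converse to every
horizon.

\begin{theorem}[Starvation at every horizon]\label{thm:long}
Let $C\ge1$, let $d_t=\min\{\bar d,T-t\}$ with $1\le\bar d\le T/2$, and put
$\rho=1+\bar d/C$.  Then
\[
 R_0^*(d,C)\gtrsim\min\Big\{T,\ \sqrt{\nu k}\,T^{3/4}\rho^{1/4},\
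 \nu\sqrt T\big(k^{5/4}\rho^{1/2}+k^{4/3}\rho^{1/6}\big)\Big\}.
\]
\end{theorem}

The term $k^{5/4}\rho^{1/2}$ corresponds to the query bound of \cite{rh} with
$T/\rho$ observations.  The term $k^{4/3}\rho^{1/6}$ uses two scarce resources
together: capacity limits information about $\theta$, and regret limits
information about $W$.  For $1\ll\rho\ll k^{1/4}$, it exceeds both the
query-budget bound and the undelayed regret bound of \cite{rh}.

\section{Relation to prior work and scope}

\paragraph{Hard capacity.}
The capacity constraint and Pareto-type random lifetimes originate in
\cite{rar-bandits}.  The convex protocol and the importance-weighted lifetime
wrapper are from \cite{rar-capacity}.  Our closest reference is \cite{xys},
whose bounds we sharpen and match.  We borrow its compactly supported noise
density and its device of conditioning on the scheduler before averaging over
directions.  Its lower bound uses the smooth family of \citet{shamir}, so it
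applies to a smaller loss class than ours.

\paragraph{High-dimensional bandit lower bounds.}
The $T^{3/4}$ and $T^{2/3}$ smoothing rates go back to \cite{fkm,adx}.  For a
fixed noisy convex loss without delay, \citet{rh} prove regret
$\Omega(\min\{\sqrt k\,T^{3/4},k^{4/3}\sqrt T\})$ for $T\gtrsim k^2$, and
query complexity $\Omega(\min\{k^2/\epsilon^4,k^{5/2}/\epsilon^2\})$.  Four
ideas in Lemma~\ref{lem:budget} are theirs: the hidden subspace, the posterior
Fisher matrix, anticoncentration from Fisher information, and charging the
discovery of $W$ to regret.  We implement them with a norm-valued family and a
log-determinant potential, which accommodate unequal amplitudes, adaptive
censoring, and shifted centers.

Subsequent work treats general loss scales \cite{hidden-geometry} and query
complexity under strong convexity \cite{cubic}.  We claim no priority for the
undelayed exponents.  Moreover, at constant delay, query bounds can be
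transferred through the reduction of \cite{xys} once the noise is made
bounded.  The new content here is the quartic program, the constant-factor law
for nonconstant profiles together with its learner, and the mixed term of
Theorem~\ref{thm:long}.

\paragraph{Delay-dependent complexity.}
Without a cap, additive delay terms are known for curved losses \cite{qiu} and
for one-point feedback \cite{rar-reduction}.  \citet{gs} characterize
full-information regret on transitive feedback graphs by a \emph{quadratic}
program over chains.  Our $Q$ is a quartic counterpart over deliverable sets.
Abandoning expensive rounds is familiar from skipping \cite{thune,zs}, and
leftover curvature is used to absorb corrupted feedback in \cite{hzc}.  Our
lower bounds for $\sqrt{\dtot}$ and $H$ combine standard batching \cite{wo,zs}
with the orthogonal adversary of \cite{abrt}.

\paragraph{Exact scope.}
The results concern the Euclidean ball, fixed curvature, oblivious
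adversaries, and expected regret.  The upper bounds keep the assumption
$C\ge\ln T+1$ of \cite{xys}.  A particular out-of-order vector may be easier
than its profile suggests.  Some dimension condition in
Theorem~\ref{thm:minimax} is necessary: without delay, the rate
$\widetilde O(\nu k^{3/2}\sqrt T)$ of \cite{bjlr} beats $\Phi$ once $T$ is well
above $\nu^2k^4$.  We do not determine the minimax regret outside our
condition.

\appendix
\section{Imported facts}

The proofs use three standard facts.
\begin{enumerate}
 \item[(F1)] If $U$ is uniform on the unit sphere, $U'$ is uniform in the unit
 ball, $f\in\mathfrak F_0$, and $\|y\|+\delta\le1$, then
 $\frac k\delta\E[f(y+\delta U)U]=\E\nabla f(y+\delta U')$ \cite{fkm}.
 \item[(F2)] An $\ell\times n$ standard Gaussian matrix has expected operator
 norm at most $\sqrt\ell+\sqrt n$ \cite[Theorem~7.3.1]{vershynin}.
 \item[(F3)] Independent uniform signs satisfy
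 $\E|\sum_i\epsilon_iL_i|\gtrsim(\sum_iL_i^2)^{1/2}$ (Khintchine's
 inequality).
\end{enumerate}
Each lower bound draws the whole loss sequence before play.  Its expected
regret against any comparator in $\cK$ is at most the learner's worst-case
regret over deterministic sequences.

\section{Proof of the information budget}\label{app:budget}

\paragraph{The family is admissible.}
The linear map $(p,q)\mapsto(p,V)$ has singular values in $[0.9,1.1]$, and
$\|(p-\mu,V)\|\le1.6$ on $\cK$.  The quadratic part of $F$ is therefore
$\lambda$-strongly convex, $0.44$-Lipschitz, and at most $0.32$.  For $a>0$,
$\Gamma$ is the norm of a nowhere vanishing affine map.  It is convex,
differentiable, $1.1$-Lipschitz, and at most $2$.  Hence $0\le F\le1/2$ and
$F+\xi\in\mathfrak F_\lambda$.

The terms $\|\theta\|^2$ cancel in $\Gamma^2$.  Writing $g$ for the gradient
of $F$ in $V$, we get
\begin{equation}\label{eq:grads}
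 \nabla_WF=-gp^\top,\qquad\|g\|\le1,\qquad
 \nabla_\theta F=-\frac{a^2r}{20\,\Gamma}(p-\mu)\quad(a>0).
\end{equation}
If $a>0$, then $\|V\|\le\Gamma\le20F$.  If $a=0$, then
$\|g\|^2=4\lambda^2\|V\|^2\le F$.

\paragraph{Priors.}
Let $h_b(s)=\sqrt{2/b}\cos(\pi s/b)\mathbf1\{|s|\le b/2\}$.  Then $h_b^2$ is a
density, $\int h_bh_b'=0$, and $4\int(h_b')^2=4\pi^2/b^2$.  The noise has
density $h_\nu^2$.  The coordinates of $\theta$ are independent with density
$h_{2/\sqrt n}^2$.

Let $\gamma$ be the density of an $\ell\times n$ matrix with independent
centered Gaussian entries of standard deviation $\omega/(80\sqrt k)$.  The
prior of $W$ is proportional to $\iota^2\gamma$, where
$\iota(W)=\min\{1,(2-20\|W\|_\op/\omega)_+\}$.  By (F2) and Markov's
inequality, its normalizing constant is at least $1/2$.

For a joint density $\phi^2$ of $(W,\theta)$, define the $n\times n$ matrices
\[
 \mathsf J^W=4\int(\nabla_W\phi)^\top\nabla_W\phi,\qquad
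 \mathsf J^\theta=4\int\nabla_\theta\phi\,(\nabla_\theta\phi)^\top.
\]
The cutoff $\iota$ is $(20/\omega)$-Lipschitz in Frobenius norm, so the prior
satisfies
\begin{equation}\label{eq:prior}
 \tr\mathsf J^W\le2\Big[8\Big(\frac{20}{\omega}\Big)^2
 +2n\ell\,\frac{80^2k}{\omega^2}\Big]\lesssim\frac{k^3}{\omega^2},
 \qquad\tr\mathsf J^\theta=\pi^2n^2.
\end{equation}

\paragraph{One observation.}
Include the learner's random seed in the initial history.  Reveal delivered
values one at a time, in order of expiry with ties broken by index.  Just
before the value $Y$ of round $t$ is revealed, the history determines $x_t$
and the fact that $t$ is delivered, while $\xi_t$ is still independent of the
history and of $(W,\theta)$.  Let $\phi^2$ be the posterior at this moment,
and $\E_\phi$ its expectation.  The next posterior has square root
proportional to $\phi\,h_\nu(Y-F_t(x_t))$.  By induction, every such root is
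Lipschitz and compactly supported, which justifies the integrations by parts
below.

On averaging the updated Fisher matrices over $Y$, the normalizing constant
cancels against the density of $Y$.  The cross terms vanish because
$\int h_\nu h_\nu'=0$.  The conditional mean increments of $\mathsf J^W$ and
$\mathsf J^\theta$ are thus
\begin{equation}\label{eq:increments}
 \frac{4\pi^2}{\nu^2}\E_\phi[(\nabla_WF_t)^\top\nabla_WF_t]
 \qquad\text{and}\qquad
 \frac{4\pi^2}{\nu^2}\E_\phi[\nabla_\theta F_t(\nabla_\theta F_t)^\top].
\end{equation}
The second is zero for $t\notin J$.

\paragraph{A Hardy inequality.}
For a fixed query $(p,q)$ and any $b\in\R^n$ with $\langle b,p\rangle\ne0$, we
claim
\begin{equation}\label{eq:hardy}
 (\ell-2)^2\langle b,p\rangle^2\,\E_\phi\|V\|^{-2}\le b^\top\mathsf J^Wb.
\end{equation}
Let $v(V)=V/(\|V\|^2+\epsilon^2)$ and
$S=\E_\phi(\|V\|^2+\epsilon^2)^{-1}$.  Then
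$\E_\phi\operatorname{div}v\ge(\ell-2)S$ and $\E_\phi\|v\|^2\le S$.  Moving
row $i$ of $W$ in direction $b$ changes only $V_i$, at rate
$-\langle b,p\rangle$.  Integrating by parts in each row and summing gives
\[
 \langle b,p\rangle\,\E_\phi\operatorname{div}v
 =2\int\phi\,\langle v,(\nabla_W\phi)b\rangle.
\]
By Cauchy--Schwarz, the right side has absolute value at most
$(S\,b^\top\mathsf J^Wb)^{1/2}$.  Rearranging and letting
$\epsilon\downarrow0$ proves \eqref{eq:hardy}.

\paragraph{The potential.}
Let $P$ be an $(n-1)\times n$ matrix with orthonormal rows and $P\mu=0$.  Put
\[
 K=I+P\Big(\frac{\omega^2}{k^2}\mathsf J^W+\frac1k\mathsf J^\theta\Big)P^\top.
\]
Initially, $\ln\det K\le\tr(K-I)\lesssim k$ by \eqref{eq:prior}.

For a delivered query, let $\bar p=Pp=P(p-\mu)$ and
$\chi=\bar p^\top K^{-1}\bar p\le1$.  By \eqref{eq:grads} and
\eqref{eq:increments}, the conditional mean increment of $K$ is a multiple of
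$\bar p\bar p^\top$.  Concavity bounds the conditional mean increment of
$\ln\det K$ by
\begin{equation}\label{eq:logdet}
 \frac{4\pi^2}{\nu^2}\Big[\frac{\omega^2}{k^2}\,\chi\,\E_\phi\|g\|^2
 +\mathbf1\{t\in J\}\frac{a_t^4r^2}{400k}\,\chi\,\E_\phi\Gamma^{-2}\Big].
\end{equation}
This is zero if $\chi=0$.  Otherwise, apply \eqref{eq:hardy} with
$b=P^\top K^{-1}\bar p$.  Here $\langle b,p\rangle=\chi$,
$b^\top\mathsf J^Wb\le k^2\chi/\omega^2$, and $\ell-2\ge k/4$.  Consequently,
\[
 \chi\,\E_\phi\|V\|^{-2}\le\frac{16}{\omega^2},\qquad
 \chi\le\sqrt\chi\le\frac4\omega\E_\phi\|V\|,
\]
where the last step uses Jensen's inequality.

Since $\Gamma\ge\|V\|$, the second summand in the bracket of
\eqref{eq:logdet} is at most $a_t^4r^2/(25k\omega^2)$.  The first summand is
at most $k^{-2}\min\{\omega^2,80\,\omega\,\E_\phi F_t(x_t)\}$.  This follows
from $\|V\|\le20F$ on rounds of positive amplitude, and from $\|g\|^2\le F$ on
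the others.  Now sum over deliveries.  The delivered set always belongs to
$\cO$, and $F_t\ge0$.  The final matrix therefore satisfies
\[
 \E\ln\det K\lesssim k(1+\cI).
\]

\paragraph{From the potential to estimation error.}
We finish with the van Trees argument under the final posterior.  For a unit
vector $b$, integration by parts gives
$2\int\phi\,\langle b,\theta-\widehat\theta\rangle
\langle b,\nabla_\theta\phi\rangle=-1$.  Hence
$\E_\phi\langle b,\theta-\widehat\theta\rangle^2\ge
1/(b^\top\mathsf J^\theta b)$.  Sum over $b=P^\top b'$, with $b'$ ranging over
an orthonormal eigenbasis of $K$, and apply AM--GM:
\[
 \E_\phi\|\theta-\widehat\theta\|^2\ge\frac{\tr K^{-1}}{k}
 \ge\frac{n-1}{k}\exp\Big(-\frac{\ln\det K}{n-1}\Big).
\]
As $n-1\ge k/4$, Jensen's inequality proves Lemma~\ref{lem:budget}.\qed

\section{Proof of the quartic converse}

Let $\widehat\theta(x)$ be the projection of $(p-\mu)/r$ onto the unit ball.
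For $s\in[1,2]$ and $z\in[0,4]$, we have $\sqrt{s+z}\ge\sqrt s+z/4$.
Therefore
\begin{equation}\label{eq:gap}
 \Gamma(x)\ge ar\Big(\sqrt{2-\|\theta\|^2}
 +\tfrac14\|\widehat\theta(x)-\theta\|^2\Big).
\end{equation}
Use Lemma~\ref{lem:budget} with $\lambda=0$, $\mu=0$, $r=1/2$, $T'=T$, and
$J=\{t:a_t>0\}$; the other rounds have $F_t=0$.  The comparator
$u=(r\theta,rW\theta)\in\cK$ has
$F_t(u)=a_tr\sqrt{2-\|\theta\|^2}/20\le a_t/20$, and the noises cancel in the
regret.

If $\sum_t\E F_t(x_t)\ge\sum_ta_t$, the regret is at least
$\frac{19}{20}\sum_ta_t$.  Otherwise $\cI\le2$.  The lemma then gives
$\E\|\widehat\theta(x_t)-\theta\|^2\gtrsim1$ for every $t$, and \eqref{eq:gap}
gives $\E[F_t(x_t)-F_t(u)]\gtrsim a_t$.  This proves
Theorem~\ref{thm:quartic}.\qed

\section{Fixed-point forms of the backlog costs}

Let $J_j=[2^j,2^{j+1})\cap[T]$ for $0\le j\le\log_2T$, and put
$b_t=(A_t/2^j)^{1/3}$ for $t\in J_j$.  Define $\Phi_\circ>0$ and $r_j>0$ by
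\begin{equation}\label{eq:fixed}
 \Phi_\circ=\sum_t\min\{1,(A_t/\Phi_\circ)^{1/3}\},\qquad
 2^jr_j=\sum_{t\in J_j}\min\{1,b_t/r_j\}.
\end{equation}
In each equation the left side increases in the unknown, while the right side
is continuous and nonincreasing.  The solutions are thus unique, with
$\Phi_\circ\ge1$ and $2^{-j}\le r_j\le1$.  Set
\[
 \psi_j=2^jr_j^2=\sum_{t\in J_j}\min\{r_j,b_t\},\qquad
 \Psi_\circ=\sum_j\psi_j.
\]

\begin{lemma}\label{lem:fixed}
We have $\Phi/2\le\Phi_\circ\le2\Phi$ and $\Psi/18\le\Psi_\circ\le4\Psi$.
Under \eqref{eq:tuning}, $\sum_t\bar\delta_t$ is at most $3\Phi_\circ$ if
$\lambda=0$, and at most $18\Psi_\circ$ if $\lambda=1/8$.
\end{lemma}

\begin{proof}
The choice $X=\{t:A_t\ge\Phi_\circ\}$ gives $\Phi\le2\Phi_\circ$.  For any
$X$, we have
$\Phi_\circ\le|X|+\Phi_\circ^{-1/3}\sum_{t\notin X}A_t^{1/3}$.  One of these
two terms is at least $\Phi_\circ/2$, so $\Phi_\circ\le2\Phi$.

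Under the convex tuning, rounds with $\sum_{s<t}\bar\delta_s\le\Phi_\circ$
contribute at most $\Phi_\circ+1$ to $\sum_t\bar\delta_t$.  The others have
$\tau_t\ge\Phi_\circ$ and contribute at most $\Phi_\circ$.

For any $X$, put $n_j=|X\cap J_j|$.  Then
\[
 \psi_j\le n_jr_j+\sum_{t\in J_j\setminus X}b_t
 \le\frac{\psi_j}{2}+\frac{n_j^2}{2^{j+1}}
 +2\sum_{t\in J_j\setminus X}(A_t/t)^{1/3}.
\]
Since $\sum_{t\in X\cap J_j}|X\cap[t]|/t\ge n_j^2/2^{j+2}$, this gives
$\Psi_\circ\le4\Psi$.

Now let $X$ be the set chosen by the strongly convex tuning.  Its objective
value in \eqref{eq:Psi} is $\sum_t\bar\delta_t$, so it remains to bound this
sum by $18\Psi_\circ$.  The $i$th element $t$ of $X\cap J_j$ has
$b_t\ge\delta_t>i/2^{j+1}$.  If $n_j>0$, at least $n_j/2$ elements therefore
have $b_t\ge r:=n_j/2^{j+2}$.  At this $r$, the right side of the second
equation in \eqref{eq:fixed} exceeds the left side.  Hence $r\le r_j$, that
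is, $n_j\le2^{j+2}r_j$.

Together with $1\le2^jr_j$, this shows $\alpha_t\le5R_j$ on $J_j$, where
$R_j=\sum_{i\le j}2^{i-j}r_i\ge r_j$.  It follows that
\[
 \sum_t\bar\delta_t\le\sum_j\frac{5R_j}{r_j}\psi_j
 =5\sum_j\sum_{i\le j}2^{-(j-i)/2}\sqrt{\psi_i\psi_j}
 \le\frac{5\Psi_\circ}{1-2^{-1/2}}\le18\Psi_\circ.\qedhere
\]
\end{proof}

\section{Proof of the minimax theorem}

The upper bounds are Theorem~\ref{thm:upper}, proved in
Appendix~\ref{app:upper}.  For the lower bounds it suffices to treat each
summand separately.  Throughout this section $d$ is in order, so
$\cB_t=\{t-\sigma_t,\ldots,t-1\}$.

\begin{proof}[Proof of Lemma~\ref{lem:throughput}]
A round with $\sigma_t\le C$ contributes at most $2a_t$.  For any other round,
let $I_t=\{t-\lfloor\sigma_t/2\rfloor,\ldots,t\}\subseteq[t/2,t]$.  Then
$\rho_t\le4|I_t|/C$.  Each $s\in I_t$ has $\sigma_s\ge\sigma_t/2$, and hence
$a_t\le2a_s$.  Thus $\rho_ta_t\le(8/C)\sum_{s\in I_t}a_s$.  If $s\in I_t$,
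then $t\le e_s\le e_t$.  By deliverability at time $e_s$, each $s$ lies in
$I_t$ for at most $C$ indices $t\in O$.  Summing proves the claim.
\end{proof}

\subsection{The convex one-point term}

Let $a_t=\min\{1,(A_t/\Phi_\circ)^{1/3}\}$.  By Lemma~\ref{lem:throughput},
every $O\in\cO$ satisfies
\[
 \sum_{t\in O}a_t^4\le\frac{Z}{\Phi_\circ}\sum_{t\in O}\rho_ta_t\le10Z.
\]
Also $\sum_ta_t/2=\Phi_\circ/2\le\Phi$.  Theorem~\ref{thm:quartic}, applied to
$a/2$ with $\omega=1$, gives $R_0^*\gtrsim\Phi$.

\subsection{The strongly convex one-point term}

\paragraph{Selecting blocks.}
Call $j$ \emph{dominant} if $\psi_i\le2^{|i-j|/2}\psi_j$ for all $i$.  Given
$i$, an index $j$ maximizing $2^{-|i-j|/2}\psi_j$ is dominant by the triangle
inequality, and it satisfies $\psi_i\le2^{-|i-j|/2}\psi_j$.  Summing over $i$
shows that the dominant blocks carry at least $\Psi_\circ/6$.

Fix an integer $L\ge4$, to be chosen below.  The dominant indices in some
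residue class modulo $L$ form a set $\cJ$ with
$\Psi_\cJ:=\sum_{j\in\cJ}\psi_j\ge\Psi_\circ/(6L)$.  Dominance gives
$r_i\le2^{-(i-j)/4}r_j$ for $i>j\in\cJ$.  Hence
\begin{equation}\label{eq:tail}
 \sum_{i\in\cJ,\ i>j}r_i\le\zeta r_j\quad(j\in\cJ),\qquad
 \zeta=\frac1{2^{L/4}-1}\le1.
\end{equation}

\paragraph{The budget of one block.}
For $j\in\cJ$ and $t\in J_j$, let $a_t=\min\{1,b_t/r_j\}$, so that
$r_j\sum_{t\in J_j}a_t=\psi_j$.  If $j\ge1$, dominance gives
\[
 \sum_{s\in J_{j-1}}\min\{r_j,(A_s/2^j)^{1/3}\}
 \le\max\{1,r_j/r_{j-1}\}\,\psi_{j-1}
 \le\psi_{j-1}+\sqrt{\psi_{j-1}\psi_j}\le3\psi_j.
\]
Apply Lemma~\ref{lem:throughput} with $\gamma=(Z/2^j)^{1/3}/r_j$.  For every
$O\in\cO$,
\begin{equation}\label{eq:block}
 r_j^2\sum_{t\in O\cap J_j}a_t^4
 \le\frac{Z}{2^jr_j}\sum_{t\in O\cap J_j}\rho_ta_t
 \le\frac{Z}{2^jr_j}\cdot\frac{40\psi_j}{r_j}=40Z.
\end{equation}

\paragraph{The instance.}
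Fix $\varepsilon\in(0,1/4]$.  Draw $W$, targets $(\theta_j)_{j\in\cJ}$, and
noises independently from the laws of Lemma~\ref{lem:budget} with $\omega=1$.
For every block index $j$, put
$\mu_j=\varepsilon\sum_{i\in\cJ,\,i<j}r_i\theta_i$, and let $\mu_\infty$ be
the full sum.  If $j\in\cJ$, round $t\in J_j$ uses \eqref{eq:family} with
amplitude $a_t$, radius $\varepsilon r_j$, center $\mu_j$, and target
$\theta_j$.  If $j\notin\cJ$, it uses amplitude zero and center $\mu_j$.  These
parameters are admissible because $\varepsilon\sum_{j\in\cJ}r_j\le1/2$ by
\eqref{eq:tail}.

The comparator is $u=(\mu_\infty,W\mu_\infty)\in\cK$, at which $V=0$.  Its
quadratic loss vanishes after the last selected block.  Assign every other
round to the first selected block $j$ at or after its own.  At most $2^{j+1}$
rounds are assigned to $j$, and their center is within $2\varepsilon r_j$ of
$\mu_\infty$.  The total quadratic loss of $u$ is therefore at most
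$8\lambda\varepsilon^2\Psi_\cJ=\varepsilon^2\Psi_\cJ$.  On a selected block,
\eqref{eq:tail} gives
\begin{equation}\label{eq:comparator}
 \Gamma_t(u)\le a_t\varepsilon r_j
 \Big(\sqrt{2-\|\theta_j\|^2}+\zeta^2/2\Big).
\end{equation}
In particular,
$\sum_tF_t(u)\le(\varepsilon/10+\varepsilon^2)\Psi_\cJ\le\Psi_\cJ/8$.

\paragraph{The regret.}
If $\sum_t\E F_t(x_t)\ge\Psi_\cJ/4$, the regret is at least $\Psi_\cJ/8$.
Otherwise $\sum_t\E F_t(x_t)\le\Psi$, by Lemma~\ref{lem:fixed}.

In the latter case, fix $j\in\cJ$ and condition on the earlier targets.
Lemma~\ref{lem:budget} applies with $J=J_j$ and $T'=\max J_j$.  By
\eqref{eq:block} and $\min\{m,\Psi\}\le kZ$, the average of $\cI$ over the
earlier targets is at most $40\varepsilon^2+1\le4$.  Jensen's inequality gives
\[
 \E\|\widehat\theta(x_t)-\theta_j\|^2\ge c_*\qquad(t\in J_j)
\]
for a universal $c_*\in(0,1]$ that does not depend on $L$ or $\varepsilon$.
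The learner's quadratic loss is nonnegative.  By \eqref{eq:gap} and
\eqref{eq:comparator}, its regret is at least
\[
 \varepsilon\Psi_\cJ\Big[\frac1{20}\Big(\frac{c_*}{4}-\frac{\zeta^2}{2}\Big)
 -\varepsilon\Big].
\]
Choose $L$ so that $\zeta^2\le c_*/4$, and take $\varepsilon=c_*/320$.  In
both cases we obtain $R_{1/8}^*\gtrsim\Psi_\cJ\gtrsim\Psi$.

\subsection{The delay terms}

Partition $[T]$ from the right into intervals $(t_{i-1},t_i]$, using
$t_{i-1}=t_i-\sigma_{t_i}-1$, and let $L_i=t_i-t_{i-1}$.  No value from an
interval arrives before its last query.  Set $t_{-1}=t_0=L_0=0$.  Since
$t-\sigma_t$ is nondecreasing, a round $t$ in interval $i$ has
$\sigma_t+1\le t-t_{i-2}$.  Both $t-t_{i-2}$ and $(t-t_{i-2})/t$ are
nondecreasing in $t$.  Hence
\[
 \dtot\le\sum_iL_i(L_i+L_{i-1})\le2\sum_iL_i^2,\qquad
 H\le\sum_i\frac{L_i(L_i+L_{i-1})}{t_i}\le2\Lambda,
\]
where $\Lambda=\sum_iL_i^2/t_i$.

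For convex losses, let the loss on interval $i$ be the first coordinate times
an independent uniform sign.  The learner's expected loss is zero, and (F3)
gives $R_0^*\gtrsim\sqrt{\dtot}$.

For strongly convex losses, use $\frac18\|x-z_i\|^2$ on interval $i$, where
\[
 z_i=\bar z_{i-1}+v_i,\qquad
 \bar z_i=\bar z_{i-1}+\frac{L_i}{t_i}v_i,\qquad\bar z_0=0.
\]
Thus $\bar z_i$ is the running weighted mean.  If $t_i<\Lambda/2$, take
$v_i=0$.  Otherwise take a vector of length $1/3$ orthogonal to
$\bar z_{i-1}$, multiplied by a fresh uniform sign.  Orthogonality gives
$\|\bar z_i\|^2\le\frac19\sum_{l:\,t_l\ge\Lambda/2}L_l^2/t_l^2\le2/9$.  So
$\|z_i\|\le1$, and the losses belong to $\mathfrak F_{1/8}$.

The learner's expected loss is at least $\frac18\sum_iL_i\|v_i\|^2$.  By the
update formula for a weighted variance, the final mean has total loss
$\frac18\sum_i(L_it_{i-1}/t_i)\|v_i\|^2$.  The regret is therefore at least
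$\frac1{72}\sum_{i:\,t_i\ge\Lambda/2}L_i^2/t_i$.  The omitted intervals
contribute at most their total length to $\Lambda$, and that length is below
$\Lambda/2$.  Hence $R_{1/8}^*\ge\Lambda/144\gtrsim H$.  This completes the
lower bounds of Theorem~\ref{thm:minimax}.\qed

\section{Proof of the upper bounds}\label{app:upper}

\begin{lemma}[Descent with arbitrary radii]\label{lem:descent}
Let $C\ge\ln T+1$.  Run Algorithm~\ref{alg:main} with any deterministic set
$X$, radii $\delta_t\in(0,1]$ for $t\notin X$, nonincreasing rates
$\eta_t>0$, and independent lifetimes.  Put
$\kappa_s=1/\Pr(\tilde d_s\ge d_s)$, and assume
\begin{equation}\label{eq:lifetimes}
 \sum_{s\in\cB_t}\Pr(\tilde d_s\ge t-s)\le C/8,\qquad
 \kappa_t\le16(1+\sigma_t+d_t)\qquad\text{for all }t.
\end{equation}
With $\cD=\sum_t\eta_t(1+\sigma_t)$ and $1/\eta_0=0$, the expected regret
against $u\in\cK$ is at most
\begin{multline*}
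 \frac12\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\lambda\Big)\E\|y_t-u\|^2
 +2\sum_{t\in X}\E\|\bar y_t-u\|\\
 +O\Big(1+\cD+\sum_{s\notin X}
 \Big[\delta_s+\frac{\eta_{e_s}\kappa_sZ}{\delta_s^2}\Big]\Big).
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Linearization.}  Let $\bar g_t$ be the average of $g_t$ over $U_t$.  By
(F1) and the definition of $g_t$ on $X$, we have $\|\bar g_t\|\le1$.  We claim
\[
 f_t(x_t)-f_t(u)\le\langle\bar g_t,y_t-u\rangle-\frac\lambda2\|y_t-u\|^2+
 \begin{cases}7\delta_t,&t\notin X,\\2\|\bar y_t-u\|,&t\in X.\end{cases}
\]
For $t\notin X$, apply strong convexity between $(1-\delta_t)y_t+\delta_tU'$
and $(1-\delta_t)u+\delta_tU'$, and average over $U'$ using (F1).  These
points are within $2\delta_t$ of $x_t$ and $u$, respectively.  Removing the
factors $1-\delta_t$ costs at most another $3\delta_t$.  For $t\in X$, the
left side is at most $\|\bar y_t-u\|$.  The first two terms on the right equal
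$\frac\lambda2(\|y_t-\bar y_t\|^2-\|u-\bar y_t\|^2)\ge-\|\bar y_t-u\|$.

\emph{Saturation.}  By independence and \eqref{eq:lifetimes}, round $t$ finds
no free slot with probability at most $(C/8)^C/C!\le e^{-C}$.  Given all
earlier lifetimes and directions, $w_t$ is independent of $U_t$ and has mean
one unless this happens.  Since $2Te^{-C}\le1$,
\[
 \sum_t\E\langle\bar g_t,y_t-u\rangle
 \le1+\E\sum_t\langle G_t,y_t-u\rangle
 +\E\sum_sw_s\langle g_s,y_s-y_{e_s}\rangle,
\]
where $G_t=\sum_{s:e_s=t}w_sg_s$.  The projected-descent inequality bounds
$\sum_t\langle G_t,y_t-u\rangle$ by
$\frac12\sum_t(1/\eta_t-1/\eta_{t-1})\|y_t-u\|^2+\frac12\sum_t\eta_t\|G_t\|^2$.

\emph{Drift.}  Put $v_s=Z/\delta_s^2$ for $s\notin X$ and $v_s=1$ for
$s\in X$.  Then $v_s\ge\max\{1,\|g_s\|^2\}$.  Let
\[
 B_t=\sum_{s:e_s=t}w_s,\qquad M_t=\sum_{s:e_s=t}w_s^2v_s,\qquad
 \cG_t=\sigma(w_{1:T},\,U_s:e_s<t).
\]
The iterates $y_1,\ldots,y_t$ are $\cG_t$-measurable.  The directions of
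rounds expiring at $t$ are independent of $\cG_t$ and of one another.  Hence
$\|\E[G_t\mid\cG_t]\|\le B_t$ and $\E[\|G_t\|^2\mid\cG_t]\le B_t^2+M_t$.

Fix $s$, and let $\Delta_t^2=\E[\|y_t-y_s\|^2\mid w_{1:T}]$ for $t\ge s$.
Projection is nonexpansive, so
$\Delta_{t+1}^2\le(\Delta_t+\eta_tB_t)^2+\eta_t^2M_t$.  By induction,
\[
 \Delta_{e_s}\le\sum_{s\le t<e_s}\eta_tB_t
 +\Big(\sum_{s\le t<e_s}\eta_t^2M_t\Big)^{1/2}.
\]
Conditioning on $\cG_{e_s}$ gives
$\E[w_s\langle g_s,y_s-y_{e_s}\rangle]\le\E[w_s\Delta_{e_s}]$.

The weights are bounded by the independent variables
$\kappa_s\mathbf1\{\tilde d_s\ge d_s\}$, which have mean one and second moment
$\kappa_s$.  The bound on $\Delta_{e_s}$ does not involve $w_s$.  Put
$N_t=|\{s:e_s=t\}|$ and $\bar M_t=\sum_{s:e_s=t}\kappa_sv_s$.  Then
\[
 \E\|G_t\|^2\le N_t^2+2\bar M_t,\qquad
 \E[w_s\Delta_{e_s}]\le\sum_{s\le t<e_s}\eta_tN_t
 +\Big(\sum_{s\le t<e_s}\eta_t^2\bar M_t\Big)^{1/2}.
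\]

\emph{Summation.}  Set $\sigma_{T+1}=0$.  Exactly $\sigma_{t+1}$ indices $s$
satisfy $s\le t<e_s$, and $N_t=\sigma_t+1-\sigma_{t+1}$.  Since the rates do
not increase, the terms involving $N_t$ sum to
\[
 \sum_t\eta_t\big(\tfrac12N_t^2+N_t\sigma_{t+1}\big)
 =\frac12\sum_t\eta_t\big((\sigma_t+1)^2-\sigma_{t+1}^2\big)\le\cD.
\]
Let $\gamma_s=\eta_s(1+\sigma_s)+\sum_{s<t\le e_s}\eta_t$.  Then
$\sum_s\gamma_s\le2\cD$, and $\gamma_s\ge\eta_t\sigma_{t+1}$ for $s\le t<e_s$.
Using $\sqrt z\le\gamma_s+z/\gamma_s$, the square roots sum to at most
$2\cD+\sum_t\eta_t\bar M_t$.  Finally,
$\sum_t\eta_t\bar M_t=\sum_s\eta_{e_s}\kappa_sv_s$, and each term with
$s\in X$ is at most $16\gamma_s$ by \eqref{eq:lifetimes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a fixed delay vector, the tuning \eqref{eq:tuning} is deterministic.  We
have $\rho_s+(t-s)/C\ge\rho_t$ for $s\le t$, and $\sigma_t/\rho_t\le C$.  Thus
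\eqref{eq:lifetimes} holds, with $\kappa_s=8(\rho_s+d_s/C)$.  Since $\tau_t$
is nondecreasing,
\[
 \sum_{s\notin X}\frac{\eta_{e_s}\kappa_sZ}{\delta_s^2}
 \le128\sum_{s\notin X}\delta_s
 +128\sum_t\frac{Z}{C\tau_t}\sum_{s\in\cB_t\setminus X}\delta_s^{-2}.
\]
Fix $t$ with $\cB_t\setminus X$ nonempty, and list this set as
$s_1<\dots<s_l$.  Then $\sigma_{s_i}\ge i-1$, and
$\rho':=1+(l-1)/C\le\min\{\rho_t,\rho_{s_l}\}$.  An integral comparison gives
$C^{-1}\sum_{i=0}^{l-1}(1+i/C)^{-2/3}\le3(\rho')^{1/3}$.  Consequently,
\[
 \frac{Z}{C\tau_t}\sum_{i=1}^l\delta_{s_i}^{-2}
 \le\frac{3\tau_{s_l}^{2/3}(Z\rho')^{1/3}}{\tau_t}
 \le3\min\Big\{\delta_t,\frac{\tau_{s_l}\delta_{s_l}}{\tau_t}\Big\}
 \le3\bar\delta_t.
\]
The last step uses $\delta_{s_l}\le\alpha_{s_l}$ and the fact that
$\tau_t\alpha_t$ is nondecreasing under both tunings.  The $O(\cdot)$ term of
Lemma~\ref{lem:descent} is therefore $O(1+\cD+\sum_t\bar\delta_t)$.

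If $\lambda=0$, the other two terms are at most $2/\eta_T+4|X|$.  Moreover,
$\tau_T\le\sqrt{T+\dtot}+\sum_t\bar\delta_t$, $|X|\le\sum_t\bar\delta_t$, and
$\cD\le32\sqrt{T+\dtot}$.  Lemma~\ref{lem:fixed} and $\sqrt T\le\Phi$ finish
this case.

If $\lambda=1/8$, the first term equals $-\frac1{32}\sum_t\E\|y_t-u\|^2$.  It
absorbs part of the cost of the unexplored rounds, because
\[
 2\sum_{t\in X}\|\bar y_t-u\|
 \le2\sum_s\|y_s-u\|\sum_{t\in X,\,t\ge s}\frac1t
 \le\frac1{32}\sum_s\|y_s-u\|^2+32\sum_{t,t'\in X}\frac1{\max\{t,t'\}}.
\]
The final double sum is at most
$2\sum_{t\in X}|X\cap[t]|/t=2\sum_{t\in X}\bar\delta_t$.  Also
$\cD=16(H+\sum_t1/t)\le16(H+\Psi)$.  Lemma~\ref{lem:fixed} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quartic-tight}]
The lower bound is Theorem~\ref{thm:quartic} with $\omega=1$.  For the upper
bound, we may assume $Q<T$.  Dropping the constraints $a_t\ge0$ does not
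change the optimizers, and $a=0$ is then strictly feasible.  Let $a$ be
optimal, with Lagrange multipliers $z_O\ge0$ for the quartic constraints.
Their sum $Y$ is positive because $Q<T$.  Put
$\beta_t=Y^{-1}\sum_{O\ni t}z_O$.

Stationarity gives $4Y\beta_ta_t^3\le1$, with equality when $a_t<1$.
Complementary slackness gives $4YZ=\sum_t4Y\beta_ta_t^4\le Q$.  Take
\[
 X=\{t:a_t=1\},\quad\delta_t=a_t,\quad
 \eta_t=\eta=\frac1{Q+\sqrt{T+\dtot}},\quad
 \frac1{\kappa_t}=\frac1{16}\Big(\beta_t+\frac1{\rho_t+d_t/C}\Big).
\]
Let $\tilde d_t=d_t$ with probability $1/\kappa_t$, and $\tilde d_t=-1$
otherwise.  The vector $\beta$ is a mixture of indicators of deliverable sets,
so $\sum_{s\in\cB_t}\beta_s\le C$.  Likewise,
$\sum_{s\in\cB_t}1/(\rho_s+d_s/C)\le\sigma_t/\rho_t\le C$.  Thus
\eqref{eq:lifetimes} holds.

For $t\notin X$, we have
$\eta\kappa_tZ/\delta_t^2\le64\eta YZa_t\le16a_t$.  Lemma~\ref{lem:descent}
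now bounds the regret by $O(Q+\sqrt{T+\dtot})$.  Finally $Q\ge T^{3/4}$,
because $a_t\equiv T^{-1/4}$ is feasible.
\end{proof}

\section{Proof of the corollaries and the endpoint}

Suppose at least half of the first $L$ rounds have $A_t\ge A'$.  Any set $X$
either contains or omits at least $L/4$ of those rounds.  Hence
\begin{equation}\label{eq:half}
 \Phi\gtrsim\min\{L,(A')^{1/4}L^{3/4}\},\qquad
 \Psi\gtrsim\min\{L,(A')^{1/3}L^{2/3}\}.
\end{equation}
For the constant delay $\bar d$, the intervals of any $\bar d+1$ consecutive
rounds share a time.  Thus $m\le\min\{T,2CT/(\bar d+1)\}$.  With
$\rho=1+\bar d/C$, this gives
\begin{equation}\label{eq:m}
 m\le\bar m:=3T/\rho.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By \eqref{eq:m}, the assumption $T\le kA/3$ implies $m\le\nu^2k^3$.  Since
$\sigma_t=\min\{\bar d,t-1\}$, we have $\dtot\asymp T\bar d$ and
$H\asymp\bar d\ln(T/\bar d)$.  The bounds \eqref{eq:half} apply with $L=T$ and
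$A'=A$, and the choices $X=\emptyset$ and $X=[T]$ match them.  Apply
Theorem~\ref{thm:minimax}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:timing}]
Both vectors are in order and $T=k^3$, so Theorem~\ref{thm:minimax} applies.
In every case $H\le N^{12}(1+\ln T)\lesssim N^{16}$, and \eqref{eq:half} with
$L=T$ and $A'=k^2$ gives $\Psi\gtrsim N^{16}$.  With capacity $T$, we have
$A_t\le2k^2$, and $X=\emptyset$ matches this bound.

With capacity $C$, let $X$ be the $N^{17}$ batched rounds.  The remaining
rounds contribute $O(N^{16})$ to \eqref{eq:Psi}.  For the late vector, $X$
contributes at most $N^{34}/(T-N^{17})\le2N^{16}$.  For the early vector, it
contributes $N^{17}$.  Conversely, half of the first $N^{17}$ rounds of the
early vector have $A_t\ge N^{18}/2$, so \eqref{eq:half} gives
$\Psi\gtrsim N^{17}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
With $\bar m$ from \eqref{eq:m}, set
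\[
 \omega_1=\sqrt{kZ/\bar m},\qquad
 \omega_2=\nu k^{5/3}\bar m^{1/6}T^{-2/3},\qquad
 \omega=\min\{1,\max\{\omega_1,\omega_2\}\}.
\]
Take $a_t\equiv a=\min\{1,(\omega^2Z/\bar m)^{1/4}\}$.  The quartic constraint
of Theorem~\ref{thm:quartic} holds by \eqref{eq:m}.  If $\omega\le\omega_1$,
then $\omega^2m\le kZ$.  If $\omega\le\omega_2$, then
$\omega Ta\le\omega_2^{3/2}T(Z/\bar m)^{1/4}=kZ$.  Theorem~\ref{thm:quartic}
therefore gives
\[
 R_0^*\gtrsim Ta=\min\Big\{T,\ T(Z/\bar m)^{1/4},\
 \max\big\{\nu k^{5/4}T\bar m^{-1/2},\
 \nu k^{4/3}T^{2/3}\bar m^{-1/6}\big\}\Big\}.
\]
Substituting $\bar m=3T/\rho$ proves the claim.
\end{proof}

\end{document}
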